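\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\imag}{Im}

\title{Roots of Gaussians and the Boundedness of Koopman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This manuscript gives a short proof that dynamics with a bounded Koopman operator over the reproducing kernel Hilbert space (RKHS) of the Gaussian RBF kernel must be affine. The space contains the $m$-th root of a Gaussian for every $m$, and composition respects roots. One application of Cauchy's estimate to these roots shows that each component of the dynamics, and also its square, is a polynomial of degree at most two. No regularity of the dynamics is assumed, and the same argument settles the real and complex cases. In addition, it is shown that real dynamics are affine as soon as all of the kernel functions lie in the domain of the Koopman operator.
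\end{abstract}

\section{Introduction}

Dynamic mode decomposition (DMD) models a system $x_{i+1}=F(x_i)$ through finite rank approximations of its Koopman operator, $\mathcal{K}_F g=g\circ F$. In kernel based variants the observables $g$ come from an RKHS, and error analyses commonly ask that $\mathcal{K}_F$ be bounded there. This is a severe requirement. Over the Fock space it forces $F$ to be affine \citep{carswell2003}, and the main theorem of \citet{gonzalez2021} draws the same conclusion for the native space of the Gaussian radial basis function (RBF) kernel.

The proof in \citet{gonzalez2021} has three stages. The dynamics are shown to be real analytic, boundedness is carried from $\mathbb{R}^n$ to $\mathbb{C}^n$ by a positive kernel criterion, and the adjoint of $\mathcal{K}_F$ is used to show that the harmonic functions $\imag F_j$ grow at most linearly. The second stage needs an entire extension of $F$. Real analyticity alone does not provide one, and their Corollary 1 takes it as a hypothesis.

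For arbitrary maps on open subsets of $\mathbb{R}^n$, the result is contained in the work of \citet{ikeda2022}, first posted in 2019, which treats a large class of analytic kernels. They construct the entire extension from the bounded operator, and then control its Jacobian through the induced action on polynomials and estimates for the zeros of orthogonal polynomials. Later, \citet{ishikawa2023,ishikawa2026} derived affine rigidity of holomorphic maps, over very general spaces of entire functions, from the dynamics at periodic points. Starting from the affine form, \citet[Theorem E.1]{colbrook2026} compute the operator norm in the Gaussian case.

The aim here is a proof that avoids these stages. If $q$ is a suitable quadratic polynomial, then $e^{-q/m}$ is an observable for every $m$, and
\begin{equation}\label{eq:idea}
  q\circ F=\lim_{m\to\infty} m\left(1-\mathcal{K}_F\, e^{-q/m}\right)
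\end{equation}
pointwise. Since $\mathcal{K}_F e^{-q/m}$ is an $m$-th root of the fixed function $\mathcal{K}_F e^{-q}$, it grows slowly, and Cauchy's estimate puts it within $O(m^{-3/2})$ of its Taylor polynomial of degree two. By \eqref{eq:idea}, composition with $F$ preserves quadratic polynomials, which only an affine map can do. The argument never extends or differentiates $F$, and it involves no adjoint, operator norm, positivity criterion, or harmonic function.

Two ingredients are borrowed. The limit $m(f^{1/m}-1)\to\log f$ is a standard device in the theory of infinitely divisible distributions \citep[Chapter XVII]{feller1971}, and recovering $F$ from differences of Gaussian exponents appears in Lemma 2 of \citet{gonzalez2021}. Moreover, Lemma \ref{lem:roots} below is a relative of the zero-free case of Hadamard's factorization theorem (cf. \citealp{boas1954}), although that theorem is not used.

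\section{The Gaussian RBF's Native Space}\label{sec:rkhs}

Let $H$ be the RKHS of real valued functions on $\mathbb{R}^n$ with kernel functions $K_y(x)=\exp(-\|x-y\|^2/2)$. Any other kernel width reduces to this one by a dilation of $\mathbb{R}^n$. We use the standard description of $H$ (\citealp{steinwart2006}; \citealp[Section 4.4]{steinwart2008}). The entire functions $h$ on $\mathbb{C}^n$ for which
\[
  \|h\|_{H_G}^2:=\pi^{-n}\int_{\mathbb{R}^n}\int_{\mathbb{R}^n}|h(x+iy)|^2e^{-2\|y\|^2}\,dx\,dy<\infty
\]
form an RKHS, $H_G$, with kernel $K_G(z,w)=\exp\bigl(-\frac12\sum_j(z_j-\bar w_j)^2\bigr)$, and $H$ consists of the restrictions to $\mathbb{R}^n$ of those members of $H_G$ that are real on $\mathbb{R}^n$.

Two consequences are needed. First, the Cauchy--Schwarz inequality gives, for $h\in H_G$,
\begin{equation}\label{eq:growth}
  |h(z)|\le\|h\|_{H_G}\sqrt{K_G(z,z)}=\|h\|_{H_G}\,e^{\|\imag z\|^2}.
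\end{equation}
Second, let $\mathcal{Q}$ be the set of polynomials $q(z)=\sum_{j=1}^n(a_jz_j^2+b_jz_j)$ with $0<a_j<1$ and $b_j\in\mathbb{R}$. For $q\in\mathcal{Q}$, the function
\[
  |e^{-q(x+iy)}|^2e^{-2\|y\|^2}=\exp\Bigl(-2\sum_{j=1}^n\bigl(a_jx_j^2+b_jx_j+(1-a_j)y_j^2\bigr)\Bigr)
\]
is integrable. Hence $e^{-q}$ is in $H_G$, and its restriction to $\mathbb{R}^n$ is in $H$.

\section{Boundedness of Koopman Operators}\label{sec:bounded}

The domain $\mathcal{D}(\mathcal{K}_F)$ of a Koopman operator over an RKHS consists of those $g$ in the space for which $g\circ F$ is again in the space. A bounded Koopman operator is defined on the whole space,\footnote{It makes no difference to ask only for boundedness on a dense domain. If $g_k\to g$ with $g_k\in\mathcal{D}(\mathcal{K}_F)$, then $g_k\circ F$ converges in norm, and its pointwise limit is $g\circ F$.} and this is the only feature of boundedness that will be used.

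To treat real and complex dynamics together, let $X\subset\mathbb{C}^n$ be a \emph{set of uniqueness}, meaning that entire functions which agree on $X$ agree everywhere. Both $\mathbb{R}^n$ and $\mathbb{C}^n$ are such sets. Let $\mathcal{P}$ be the space of restrictions to $X$ of complex polynomials of degree at most two. As $\mathcal{P}$ is finite dimensional, the values at finitely many points of $X$ serve as coordinates on it, so $\mathcal{P}$ is closed under pointwise limits.

\begin{lemma}\label{lem:roots}
Let $\varphi:X\to\mathbb{C}$. Suppose that for each integer $m\ge1$ the function $e^{\varphi/m}$ is the restriction of an entire function $h_m$, and that $|h_1(z)|\le Ce^{\|z\|^2}$ on $\mathbb{C}^n$ for some $C\ge1$. Then $\varphi\in\mathcal{P}$.
\end{lemma}

\begin{proof}
The identity $h_m^m=h_1$ holds on $X$, and therefore on $\mathbb{C}^n$. Fix $x\in X$. For $t\in\mathbb{C}$ with $|t|=\sqrt m$,
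\[
  |h_m(tx)|=|h_1(tx)|^{1/m}\le Ce^{\|x\|^2}=:M.
\]
By Cauchy's estimate, the coefficient of $t^k$ in the entire function $t\mapsto h_m(tx)$ has modulus at most $Mm^{-k/2}$. Let $p_m$ be the Taylor polynomial of degree two of $h_m$ at the origin. Setting $t=1$ gives, for $m\ge4$,
\[
  |e^{\varphi(x)/m}-p_m(x)|\le M\sum_{k\ge3}m^{-k/2}\le2Mm^{-3/2}.
\]
Consequently,
\[
  \varphi(x)=\lim_{m\to\infty}m\bigl(e^{\varphi(x)/m}-1\bigr)=\lim_{m\to\infty}m\bigl(p_m(x)-1\bigr).
\]
The polynomials $p_m$ do not depend on $x$, so $\varphi$ is a pointwise limit of members of $\mathcal{P}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $F:X\to\mathbb{C}^n$ be any map such that, for each $q\in\mathcal{Q}$, the function $e^{-q}\circ F$ is the restriction of a member of $H_G$. Then $F(z)=Az+b$ on $X$ for some $A\in\mathbb{C}^{n\times n}$ and $b\in\mathbb{C}^n$.
\end{theorem}

\begin{proof}
If $q\in\mathcal{Q}$, then $q/m\in\mathcal{Q}$ for every $m\ge1$. In view of \eqref{eq:growth}, Lemma \ref{lem:roots} applies to $\varphi=-q\circ F$, and so $q\circ F\in\mathcal{P}$. For each $j$, the set $\mathcal{Q}$ contains
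\[
  q_0=\tfrac12(z_1^2+\cdots+z_n^2),\qquad q_0+z_j,\qquad\text{and}\qquad q_0+\tfrac14z_j^2.
\]
Taking differences shows that $F_j$ and $F_j^2$ agree on $X$ with polynomials $p$ and $r$ of degree at most two. Then $p^2=r$ on $X$, hence on $\mathbb{C}^n$, and $p$ has degree at most one.
\end{proof}

\begin{corollary}\label{cor:bounded}
If $F:\mathbb{C}^n\to\mathbb{C}^n$ is any map with $\mathcal{K}_F$ bounded on $H_G$, or if $F:\mathbb{R}^n\to\mathbb{R}^n$ is any map with $\mathcal{K}_F$ bounded on $H$, then $F$ is affine.
\end{corollary}

\begin{proof}
For $q\in\mathcal{Q}$, the space in question contains $e^{-q}$, and thus it contains $e^{-q}\circ F$. Apply Theorem \ref{thm:main} with $X=\mathbb{C}^n$ or $X=\mathbb{R}^n$. In the second case $A$ and $b$ are real because $F$ is real valued.
\end{proof}

This completes the proof of the main result. Corollary \ref{cor:bounded} contains both Theorem 1 and Corollary 1 of \citet{gonzalez2021}, without their hypothesis that $F$ is entire. Theorem \ref{thm:main} applies equally to dynamics on any $X\subset\mathbb{R}^n$ with nonempty interior, since such a set is a set of uniqueness and its Gaussian RKHS consists of the restrictions of members of $H$.

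\section{A Consequence for Dynamic Mode Decomposition}\label{sec:dmd}

Since boundedness is rare, the DMD algorithm of \citet[Section 5]{gonzalez2021} is derived for densely defined Koopman operators whose domain contains the kernel functions. For the Gaussian RBF, if this is required at every center, then Lemma \ref{lem:roots} again leaves only affine dynamics. The roots are no longer supplied by the hypothesis, so one further step is needed.

\begin{corollary}\label{cor:kernels}
If $F:\mathbb{R}^n\to\mathbb{R}^n$ satisfies $K_y\circ F\in H$ for every $y\in\mathbb{R}^n$, then $F$ is affine.
\end{corollary}

\begin{proof}
It suffices to show that $\gamma(t)=F(a+tv)$ is affine in $t\in\mathbb{R}$ whenever $a,v\in\mathbb{R}^n$ and $\|v\|=1$. Put $\varphi_y=y^T\gamma-\frac12\sum_j\gamma_j^2$. By \eqref{eq:growth}, the function $e^{\varphi_y}=e^{\|y\|^2/2}K_y\circ\gamma$ extends to an entire function $u_y$ on $\mathbb{C}$ with $|u_y(t)|\le C_ye^{|t|^2}$.

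For each $m\ge1$, the identity $u_y^m=u_{my}u_0^{m-1}$ holds on $\mathbb{R}$, and hence on $\mathbb{C}$. The orders of vanishing at any point therefore satisfy $m\ord u_y\ge(m-1)\ord u_0$, and letting $m\to\infty$ shows that $u_y/u_0$ is entire. This quotient has no zeros, as its product with $u_{-y}/u_0$ is $1$, and it equals $e^{y^T\gamma}>0$ on $\mathbb{R}$. It thus has an entire logarithm that is real on $\mathbb{R}$, and this logarithm extends $y^T\gamma$.

It follows that each $\gamma_j$, and so each $\varphi_y$, has an entire extension. Lemma \ref{lem:roots}, with $X=\mathbb{R}$ and $h_m=e^{\varphi_y/m}$, shows that $\varphi_y$ is a polynomial of degree at most two. Hence the functions $\gamma_j=\varphi_{e_j}-\varphi_0$, where $e_j$ is the $j$-th standard basis vector, are real polynomials, and $\sum_j\gamma_j^2=-2\varphi_0$ has degree at most two. Leading terms cannot cancel in a sum of squares of real polynomials, so each $\gamma_j$ is affine.
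\end{proof}

Corollary \ref{cor:kernels} does not affect finite rank representations of the adjoint $\mathcal{K}_F^*$, which, as \citet{gonzalez2021} point out, can be derived without placing the kernels in $\mathcal{D}(\mathcal{K}_F)$.

\section{Conclusion}

The restriction of bounded Koopman operators over the Gaussian RKHS to affine dynamics follows from two properties of the space: its members extend to entire functions of at most Gaussian growth, and it contains Gaussians together with all of their roots. Cauchy's estimate turns these into the statement that the dynamics preserve quadratic polynomials. The argument is tied to Gaussian observables, and it does not replace the methods of \citet{ikeda2022} and \citet{ishikawa2026} for general kernels.

\end{document}
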